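\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Dtwo}{\overline{D}_2}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Optimal converse bounds for rotated Petz recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde showed that the relative entropy lost by two positive definite states under a
partial trace is at most the largest error of a rotated Petz recovery map, measured
by the max-relative entropy. We determine how far this converse to recoverability can
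be improved by changing the error measure, for finite-dimensional systems. A
divergence obeying data processing can replace the max-relative entropy if and only
if it dominates the Petz--R\'enyi relative entropy of order two on every pair of
positive definite states. The same criterion holds for conditional mutual information,
among divergences that also ignore rare events. Among divergences obeying the
direct-sum rule of relative entropy instead, the smallest valid choice for a partial
trace is the one in a recent bound of Rubboli, Arqand, and Wilde. As applications, we
construct states with arbitrarily large conditional mutual information that every
rotated Petz map recovers with arbitrarily small error in any prescribed finite
sandwiched R\'enyi order. We construct others that the unrotated Petz map recovers
with arbitrarily small max-relative entropy, which answers the upper-bound half of a
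question of Wilde.
\end{abstract}

\section{Introduction}

Discarding part of a quantum system cannot increase the relative entropy of two states
\cite{Lin75}. This principle, along with the strong subadditivity of entropy
\cite{LR73}, underlies much of quantum information theory. Petz showed that nothing is
lost precisely when a particular channel restores both states \cite{Petz86}. Fawzi and
Renner obtained an approximate version of this statement for strong subadditivity
\cite{FR15}.

Wilde then used complex interpolation to bound the loss from both sides
\cite[Theorem~4]{Wil15}. Let $\Delta$ be the relative entropy lost by positive definite
states $\rho$ and $\sigma$ under a partial trace, and let $\rho^{[t]}$ be the
reconstruction of $\rho$ by the Petz map of $\sigma$ with rotation parameter $t$. Then
\begin{equation}\label{eq:wilde}
-\log\sup_{t\in\mathbb R}F(\rho,\rho^{[t]})\;\le\;\Delta\;\le\;
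\sup_{t\in\mathbb R}D_{\max}(\rho\Vert\rho^{[t]}),
\end{equation}
where $F$ is the fidelity and $D_{\max}$ is the max-relative entropy. The lower bound
was soon refined \cite{JRSWW18,SBT17}. Our subject is the upper bound, which addresses
the converse question: how accurate must these recovery maps be before one can conclude
that little was lost?

For classical states, $\Delta$ equals the relative entropy between $\rho$ and its
reconstruction, so the max-relative entropy looks far too demanding. It is known that
the Petz--R\'enyi relative entropy $\Dtwo$ of order two suffices; see
\cite[Theorem~11 and Remark~12]{DW16} and \cite[Proposition~F.1]{SBT17}. Recently,
Rubboli, Arqand, and Wilde improved this further for conditional mutual information
\cite[Eq.~(6)]{RAW26}. Their divergence, which we denote by $D^+$, gives equality for
classical states, but it does not obey data processing. Less is known about limitations.
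Sutter and Renner found classical states whose conditional mutual information exceeds
any given multiple of the max-relative entropy error of a suitable recovery channel
\cite{SR18}. That channel is necessarily different from the Petz map. For a fixed map of
Petz type, there are also examples in which the loss exceeds the relative entropy error
\cite[Section~3.4]{LC26}. These results do not identify the error measures that can
appear in \eqref{eq:wilde}.

The present paper identifies them within two broad classes.
\begin{itemize}
\item A divergence that obeys data processing can replace $D_{\max}$ in
\eqref{eq:wilde} if and only if it is at least $\Dtwo$ on every pair of positive
definite states. No additivity, convexity, or continuity is assumed.
\item A divergence that obeys the direct-sum rule of relative entropy can replace
$D_{\max}$ if and only if it is at least $D^+$ on every such pair.
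\end{itemize}
Both criteria remain valid when the bound is required only for conditional mutual
information, each under one further assumption. In the first case the divergence must
ignore rare events (Definition~\ref{def:div}), and in the second it must not exceed
$\Dtwo$. In particular, the failure of data processing in \cite{RAW26} is unavoidable:
no divergence that obeys data processing and reduces to the classical relative entropy
gives a valid bound.

The proofs are constructive. We show that an arbitrary pair of positive definite states
can be embedded as ``original and reconstruction'' in a recovery problem whose loss has
a closed form. The same construction shows that the upper bound in \eqref{eq:wilde}
fails by an unbounded amount if one lowers the sandwiched R\'enyi order from infinity,
fixes $t$, or allows general channels.

Section~\ref{sec:background} collects notation and tools. Section~\ref{sec:main} proves
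the main result, Theorem~\ref{thm:main}, and Section~\ref{sec:cmi} transfers it to
conditional mutual information. Section~\ref{sec:apps} gives the three counterexamples
just mentioned, and Section~\ref{sec:discussion} lists what remains open.

\section{Background}\label{sec:background}

All Hilbert spaces are finite dimensional, logarithms are natural, and $\Vert\cdot\Vert$
denotes the operator norm or the norm of a vector. Probability distributions are
identified with diagonal states. For positive definite states $\omega,\nu$, let
\begin{equation}
D(\omega\Vert\nu)\equiv\Tr\{\omega(\log\omega-\log\nu)\},\qquad
\Dtwo(\omega\Vert\nu)\equiv\log\Tr\{\omega^2\nu^{-1}\},
\end{equation}
and $D_{\max}(\omega\Vert\nu)\equiv\min\{c:\omega\le e^c\nu\}$. We write $X\approx_c Y$
if $e^{-c}Y\le X\le e^cY$. We write $(\omega,\nu)\to(\tau,\tau')$ if a single quantum
channel takes $\omega$ to $\tau$ and $\nu$ to $\tau'$.

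We use a standard way of preparing a pair of states from a pair of coins (compare the
reverse tests of \cite{Mat13}). For $0<y<x<1$ and states $\tau,\tau'$,
\begin{equation}\label{eq:coin}
\tfrac{1-x}{1-y}\,\tau'\le\tau\le\tfrac{x}{y}\,\tau'
\quad\Longrightarrow\quad
\big((x,1-x),(y,1-y)\big)\to(\tau,\tau').
\end{equation}
Indeed, one prepares $[(1-y)\tau-(1-x)\tau']/(x-y)$ on the first outcome and
$[x\tau'-y\tau]/(x-y)$ on the second.

The interpolation argument in Appendix~\ref{app:upper} uses the following case of
Hirschman's theorem \cite{Hir52} (see also \cite{JRSWW18}).

\begin{theorem}\label{thm:hirschman}
Let $g$ be a bounded continuous function from the strip $0\le\operatorname{Re}z\le1$ to
a finite-dimensional Hilbert space, holomorphic in the interior, with
$\Vert g(it)\Vert\le1$ for all real $t$. Then, for $\theta\in(0,1)$,
\begin{equation}
\log\Vert g(\theta)\Vert\le\int_{\mathbb R}
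\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}\,\log\Vert g(1+it)\Vert\,dt .
\end{equation}
\end{theorem}

\section{Optimal upper bounds for a relative entropy difference}\label{sec:main}

Up to a unitary and the normalization of $\sigma$, the following is the setting of the
upper bound in \cite[Definition~3]{Wil15}.

\begin{definition}\label{def:setting}
Let $\rho$ and $\sigma$ be positive definite states on
$\mathcal H_A\otimes\mathcal H_C$. Set
\begin{align}
\Delta(\rho,\sigma)&\equiv D(\rho\Vert\sigma)-D(\rho_C\Vert\sigma_C),\\
\mathcal R_t(X)&\equiv\sigma^{1/2+it}
\big(I_A\otimes\sigma_C^{-1/2-it}X\sigma_C^{-1/2+it}\big)\sigma^{1/2-it},
\qquad\rho^{[t]}\equiv\mathcal R_t(\rho_C).
\end{align}
\end{definition}

The rotated Petz map $\mathcal R_t$ is a channel with $\mathcal R_t(\sigma_C)=\sigma$.
Multiplying $\sigma$ by a positive number changes neither $\mathcal R_t$ nor $\Delta$.

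We next recall the divergence in \cite[Eq.~(22)]{RAW26}, which is a limit of
$\alpha$-$z$ R\'enyi relative entropies computed by Audenaert and Datta \cite{AD15}. Let
$\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\omega$, and put
$\lambda_{d+1}=0$. Let $P_k$ project onto the first $k$ vectors of a corresponding
eigenbasis, and let $M_k$ be the determinant of the compression of $\nu^{-1}$ to the
range of $P_k$. Then
\begin{equation}\label{eq:Dplus}
D^+(\omega\Vert\nu)\equiv\Tr\{\omega\log\omega\}
+\sum_{k=1}^d(\lambda_k-\lambda_{k+1})\log M_k .
\end{equation}
With the probability density $\beta(t)\equiv\pi/(\cosh2\pi t+1)$, one has
\begin{equation}\label{eq:known}
\Delta(\rho,\sigma)\le\int_{\mathbb R}\beta(t)\,D^+(\rho\Vert\rho^{[t]})\,dt,
\qquad D^+\le\Dtwo .
\end{equation}
These inequalities are due to \cite{RAW26}, where the first is stated for conditional
mutual information. Appendix~\ref{app:upper} gives a proof in the setting of
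Definition~\ref{def:setting}.

\begin{definition}\label{def:div}
A \emph{divergence} $\DD$ assigns a value $\DD(\omega\Vert\nu)\in[0,\infty]$ to every
pair of positive definite states on a common space, with $\DD(\omega\Vert\omega)=0$.
\begin{enumerate}
\item It is a \emph{converse} if
$\Delta(\rho,\sigma)\le\sup_t\DD(\rho\Vert\rho^{[t]})$ for all $\rho,\sigma$ as in
Definition~\ref{def:setting}.
\item It obeys \emph{data processing} if
$\DD(\tau\Vert\tau')\le\DD(\omega\Vert\nu)$ whenever $(\omega,\nu)\to(\tau,\tau')$ and
all four states are positive definite.
\item It obeys the \emph{direct-sum rule} if it is unitarily invariant and, for
strictly positive distributions $p,q$,
\begin{equation}
\DD\Big(\bigoplus_xp_x\omega_x\Big\Vert\bigoplus_xq_x\nu_x\Big)
=D(p\Vert q)+\sum_xp_x\DD(\omega_x\Vert\nu_x).
\end{equation}
\item It \emph{ignores rare events} if, for fixed $\omega,\nu$ and fixed strictly
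positive binary distributions $p,q$,
\begin{equation}
\lim_{\eps\to0}\DD\big((1-\eps)\omega\oplus\eps p\,\big\Vert\,
(1-\eps)\nu\oplus\eps q\big)=\DD(\omega\Vert\nu).
\end{equation}
\end{enumerate}
Inequalities between divergences are understood pointwise.
\end{definition}

The divergence $\Dtwo$ obeys data processing \cite[Chapter~4]{Tom16} and ignores rare
events. The divergence $D^+$ obeys the direct-sum rule. To see this, write the sum in
\eqref{eq:Dplus} as the integral over $\lambda>0$ of the log-determinant of $\nu^{-1}$
compressed to the spectral subspace $\{\omega>\lambda\}$, and rescale $\lambda$ in each
block. Our main result says that each is the least converse in its class.

\begin{theorem}\label{thm:main}
Let $\DD$ be a divergence.
\begin{enumerate}
\item[(a)] If $\DD$ obeys data processing, then it is a converse if and only if
$\DD\ge\Dtwo$.
\item[(b)] If $\DD$ obeys the direct-sum rule, then it is a converse if and only if
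$\DD\ge D^+$.
\end{enumerate}
\end{theorem}

For a positive definite operator $s$, define
\begin{equation}\label{eq:Ls}
\mathcal L_s(\omega\Vert\nu)\equiv
\Tr\big\{\omega\big[\log\omega-\log s-\log(s^{-1/2}\nu s^{-1/2})\big]\big\}.
\end{equation}
When $s$ is a power of $\omega$, such expressions occur in the logarithmic trace
inequalities of Hiai and Petz \cite{HP93}. The central step is to realize every one of
them as a relative entropy difference. We do so with a slowly varying distribution on a
lattice, a device reminiscent of the energy ladders of quantum thermodynamics
\cite{Abe14}.

\begin{lemma}\label{lem:lattice}
Let $\omega,\nu$ be positive definite states on $\mathbb C^d$, let $s$ be a positive
definite operator on $\mathbb C^d$, and let $\eps\in(0,1)$. There are $\rho,\sigma$ as
in Definition~\ref{def:setting} and strictly positive distributions $\xi,p,q$ with
$p\approx_\eps q$ such that, under a fixed unitary identification,
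\begin{align}
\rho&=(1-\eps)\,\xi\otimes\omega\ \oplus\ \eps p,\label{eq:form1}\\
\rho^{[t]}&=(1-\eps)\,\xi\otimes s^{it}\nu s^{-it}\ \oplus\ \eps q
\qquad\text{for all }t\in\mathbb R,\label{eq:form2}\\
\Delta(\rho,\sigma)&=(1-\eps)\,\mathcal L_s(\omega\Vert\nu)+\eps D(p\Vert q).
\label{eq:form3}
\end{align}
Here $\dim\mathcal H_A=d+1$, and $\dim\mathcal H_C$ depends only on $d$ and $\eps$.
\end{lemma}

\begin{proof}
Diagonalize
$Y\equiv s^{-1/2}\nu s^{-1/2}=\sum_{k=1}^dy_k|\phi_k\rangle\langle\phi_k|$, and put
\begin{equation}
u_k\equiv\langle\phi_k|\omega|\phi_k\rangle,\qquad
w_k\equiv y_k\langle\phi_k|s|\phi_k\rangle .
\end{equation}
Both are probability vectors, because $\Tr\{Ys\}=\Tr\{\nu\}=1$. For $n\in\mathbb Z^d$,
write $y^n\equiv\prod_ky_k^{n_k}$, and let $e_1,\dots,e_d$ be the standard basis of
$\mathbb Z^d$.

For a large integer $N$, let $\mathsf M\equiv\{1,\dots,N\}^d$ and
$\mathsf N\equiv\{1,\dots,N+1\}^d$. On $\{0,\dots,N+1\}^d$ define
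\begin{equation}
\xi(m)\equiv\prod_{k=1}^dh(m_k),\qquad h(j)\equiv\frac{6j(N+1-j)}{N(N+1)(N+2)} .
\end{equation}
This is a probability distribution with support $\mathsf M$. Since $h\le3/(2N)$ and
$|h(j)-h(j-1)|\le6/N^2$, we have $|\xi(n-e_k)-\xi(n)|=O(N^{-d-1})$ for $n\in\mathsf N$,
with a constant depending only on $d$. For $n\in\mathsf N$, set
\begin{equation}\label{eq:ab}
a_n\equiv\frac{\eps}{(N+1)^d},\qquad
b_n\equiv a_n+(1-\eps)\sum_k(u_k-w_k)\,\xi(n-e_k).
\end{equation}
Because $\sum_k(u_k-w_k)=0$, we get $\sum_nb_n=\sum_na_n=\eps$ and
$b_n-a_n=O(N^{-d-1})$. We can therefore fix $N$, depending only on $d$ and $\eps$, so
that $e^{-\eps}\le b_n/a_n\le e^\eps$ for all $n$.

Let $\mathcal H_A$ have basis $|0\rangle,\dots,|d\rangle$, and let $\mathcal H_C$ have
basis $\{|n\rangle:n\in\mathsf N\}$. For $m\in\mathsf M$, define an isometry by
\begin{equation}
V_m|\phi_k\rangle\equiv|k\rangle_A|m+e_k\rangle_C .
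\end{equation}
The ranges of these isometries are mutually orthogonal. Call a product basis vector
\emph{idle} if it belongs to none of them. Let $\iota_n$ be the maximally mixed state on
the idle vectors with second label $n$. There is at least one such vector, namely
$|0\rangle|n\rangle$. Define
\begin{align}
\rho&\equiv(1-\eps)\sum_{m\in\mathsf M}\xi(m)\,V_m\omega V_m^\dagger
+\sum_{n\in\mathsf N}a_n\iota_n,\\
\sigma&\equiv(1-\eps)\sum_{m\in\mathsf M}\xi(m)\,y^{-m}\,V_msV_m^\dagger
+\sum_{n\in\mathsf N}b_ny^{-n}\iota_n .
\end{align}
Both are positive definite, $\rho$ has unit trace, and $\sigma$ can be normalized at the
end. Equation \eqref{eq:form1} holds with $p\equiv\eps^{-1}\sum_na_n\iota_n$. We also
put $q\equiv\eps^{-1}\sum_nb_n\iota_n$, so that $p\approx_\eps q$.

Both marginals on $C$ are diagonal, with entries
\begin{align}
\rho_C(n)&=(1-\eps)\sum_ku_k\,\xi(n-e_k)+a_n,\\
\sigma_C(n)&=y^{-n}\Big[(1-\eps)\sum_kw_k\,\xi(n-e_k)+b_n\Big]=y^{-n}\rho_C(n),
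\end{align}
where the last equality is \eqref{eq:ab}. Thus
$\Gamma\equiv I_A\otimes\rho_C\sigma_C^{-1}$ satisfies
\begin{equation}
\Gamma V_m=y^m\,V_mY,\qquad\Gamma\iota_n=y^n\iota_n .
\end{equation}
Since the marginals commute,
\begin{equation}
\rho^{[t]}=\sigma^{1/2+it}\,\Gamma\,\sigma^{1/2-it},\qquad
\Delta(\rho,\sigma)=\Tr\{\rho(\log\rho-\log\sigma-\log\Gamma)\}.
\end{equation}
The first identity gives \eqref{eq:form2}, because
$s^{1/2+it}Ys^{1/2-it}=s^{it}\nu s^{-it}$. In the second, the operator in parentheses
acts as $\log\omega-\log s-\log Y$ on the range of $V_m$, and as $\log(a_n/b_n)$ on the
support of $\iota_n$. This gives \eqref{eq:form3}.
\end{proof}

If $s$ commutes with $\omega$, then the pair $(\rho,\rho^{[t]})$ is the same for all $t$
up to a unitary, and its main block is independent of $s$ up to a unitary. The loss,
however, does depend on $s$. The next lemma, proved in Appendix~\ref{app:limits}, shows
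how large we can make it.

\begin{lemma}\label{lem:limits}
Let $\omega,\nu$ be positive definite states.
\begin{enumerate}
\item[(a)] There are positive definite operators $s_L$ commuting with $\omega$ such that
$\mathcal L_{s_L}(\omega\Vert\nu)\to D^+(\omega\Vert\nu)$ as $L\to\infty$.
\item[(b)] If $\omega\ne\nu$, then for all small $\eta>0$ there are positive definite
qubit states with $(\omega,\nu)\to(\omega_\eta,\nu_\eta)$ such that, as $\eta\to0$, both
states tend to $|0\rangle\langle0|$ and $D^+(\omega_\eta\Vert\nu_\eta)$ tends to
$\Dtwo(\omega\Vert\nu)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:simulation}
Let $\omega\ne\nu$ be positive definite states, and let $\delta>0$. There are
$\rho,\sigma$ as in Definition~\ref{def:setting}, with $\dim\mathcal H_A=3$, such that
\begin{equation}
\Delta(\rho,\sigma)>\Dtwo(\omega\Vert\nu)-\delta
\qquad\text{and}\qquad
(\omega,\nu)\to(\rho,\rho^{[t]})\quad\text{for every }t .
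\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:limits} gives a channel $\Lambda$ with qubit output, and an operator $s$
commuting with $\Lambda(\omega)$, such that
$\mathcal L_s(\Lambda(\omega)\Vert\Lambda(\nu))>\Dtwo(\omega\Vert\nu)-\delta$. Apply
Lemma~\ref{lem:lattice} to $\Lambda(\omega)$, $\Lambda(\nu)$, and $s$. For small $\eps$,
\eqref{eq:form3} gives the bound on $\Delta$.

Since $\omega\ne\nu$, some binary measurement gives them different outcome
distributions. Hence, for small $\eps$, \eqref{eq:coin} and $p\approx_\eps q$ give a
channel $\Lambda'$ taking $(\omega,\nu)$ to $(p,q)$. The channel
\begin{equation}
X\mapsto(1-\eps)\,\xi\otimes s^{it}\Lambda(X)s^{-it}\ \oplus\ \eps\Lambda'(X)
\end{equation}
then takes $(\omega,\nu)$ to $(\rho,\rho^{[t]})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency in both parts follows from \eqref{eq:known}. Suppose that $\DD$ is a
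converse.

If $\DD$ obeys data processing and $\omega\ne\nu$, then
Proposition~\ref{prop:simulation} gives
\begin{equation}
\Dtwo(\omega\Vert\nu)-\delta<\Delta(\rho,\sigma)
\le\sup_t\DD(\rho\Vert\rho^{[t]})\le\DD(\omega\Vert\nu)
\end{equation}
for every $\delta>0$. The case $\omega=\nu$ is trivial, so (a) follows.

If $\DD$ obeys the direct-sum rule, apply Lemma~\ref{lem:lattice} with any $s$ that
commutes with $\omega$. For every $t$,
\begin{equation}
\DD(\rho\Vert\rho^{[t]})=(1-\eps)\DD(\omega\Vert\nu)+\eps D(p\Vert q).
\end{equation}
Comparison with \eqref{eq:form3} gives
$\DD(\omega\Vert\nu)\ge\mathcal L_s(\omega\Vert\nu)$. Now (b) follows from
Lemma~\ref{lem:limits}(a).
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(a) also covers nonlinear bounds. If $\DD$ obeys data processing
and $\varphi$ is non-decreasing with $\varphi(0)=0$, then $\varphi\circ\DD$ obeys data
processing. Hence $\Delta\le\sup_t\varphi(\DD(\rho\Vert\rho^{[t]}))$ holds in all
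dimensions exactly when $\Dtwo\le\varphi\circ\DD$.
\end{remark}

\section{Conditional mutual information}\label{sec:cmi}

For a positive definite state $\Omega_{ABC}$, the conditional mutual information
$I(A;B|C)_\Omega$ is the relative entropy difference obtained by taking $\rho=\Omega$
and $\sigma\propto\Omega_{AC}\otimes I_B$, and discarding $A$. The corresponding
reconstructions are
\begin{equation}
\Omega^{[t]}\equiv\Omega_{AC}^{1/2+it}\,\Omega_C^{-1/2-it}\,\Omega_{BC}\,
\Omega_C^{-1/2+it}\,\Omega_{AC}^{1/2-it}.
\end{equation}
The reference state is now determined by $\Omega$, so one might hope for better bounds.

\begin{theorem}\label{thm:cmi}
Let $\DD$ be a divergence, and consider the statement
\begin{equation}\label{eq:cmi-converse}
I(A;B|C)_\Omega\le\sup_t\DD(\Omega\Vert\Omega^{[t]})
\quad\text{for all positive definite states }\Omega_{ABC}.
\end{equation}
\begin{enumerate}
\item[(a)] If $\DD$ obeys data processing and ignores rare events, then
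\eqref{eq:cmi-converse} holds if and only if $\DD\ge\Dtwo$.
\item[(b)] If $\DD$ obeys the direct-sum rule and $\DD\le\Dtwo$, then
\eqref{eq:cmi-converse} holds if and only if $\DD\ge D^+$.
\end{enumerate}
\end{theorem}

We only need states with classical $B$. If
$\Omega=\sum_bp_b|b\rangle\langle b|_B\otimes\Omega_b$ and
$\Sigma=\sum_bp_b\Omega_b$, then
\begin{equation}\label{eq:cq}
I(A;B|C)_\Omega=\sum_bp_b\,\Delta(\Omega_b,\Sigma),\qquad
\Omega^{[t]}=\sum_bp_b|b\rangle\langle b|_B\otimes\Omega_b^{[t]},
\end{equation}
where each $\Omega_b^{[t]}$ is formed with reference state $\Sigma$.

For part (a), we hide one copy of $\rho$ among many copies of $\sigma$ and let $B$
record its position, as in the convex-split method of Anshu, Devabathini, and Jain
\cite{ADJ17}. We then normalize the ensemble as one does for a pretty good measurement.
This makes its average exactly a tensor power, so that the parallel composition property
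of the rotated Petz maps \cite[Section~4.2]{Wil15} applies.

\begin{lemma}\label{lem:lift}
Let $\rho,\sigma$ be as in Definition~\ref{def:setting}. There are strictly positive
binary distributions $p,q$ and a sequence of positive definite tripartite states
$\Omega=\Omega(n)$, with classical $B$, that have the following properties.
\begin{enumerate}
\item[(i)] The conditional mutual information of $\Omega$ tends to
$\Delta(\rho,\sigma)$ as $n\to\infty$.
\item[(ii)] If $\rho\approx_c\rho^{[t]}$ for some $t$ and some $c>0$, then
$\Omega\approx_{3c}\Omega^{[t]}$ for all large $n$.
\item[(iii)] For each $\eps\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$ and
all $t$,
\begin{equation}
\big((1-\eps)\rho\oplus\eps p,\ (1-\eps)\rho^{[t]}\oplus\eps q\big)
\to(\Omega,\Omega^{[t]}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f\equiv\sigma^{-1/2}\rho\sigma^{-1/2}$, and choose $\kappa\ge2$ with
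$\kappa^{-1}I\le f\le\kappa I$. The map
\begin{equation}
T_t(X)\equiv\sigma^{-1/2}\,
\mathcal R_t\big(\Tr_A\{\sigma^{1/2}X\sigma^{1/2}\}\big)\,\sigma^{-1/2}
\end{equation}
is completely positive and unital. Therefore
$f'\equiv T_t(f)=\sigma^{-1/2}\rho^{[t]}\sigma^{-1/2}$ also has its spectrum in
$[\kappa^{-1},\kappa]$. Note that $\Tr\{\sigma f\}=\Tr\{\sigma f'\}=1$.

Take copies of $AC$ labeled $0,\dots,n$, and let $f_b$ denote $f$ acting on copy $b$.
Put
\begin{equation}
\Sigma\equiv\sigma^{\otimes(n+1)},\quad
\bar f\equiv\frac1{n+1}\sum_{b=0}^nf_b,\quad
g_b\equiv\bar f^{-1/2}f_b\bar f^{-1/2},\quad
\Omega_b\equiv\Sigma^{1/2}g_b\Sigma^{1/2}.
\end{equation}
The operators $\Omega_b$ average to $\Sigma$ and differ by permutations of the copies,
so each has unit trace. Define
$\Omega\equiv\frac1{n+1}\sum_b|b\rangle\langle b|_B\otimes\Omega_b$, with the copies of
$A$ and of $C$ grouped into the new systems $A$ and $C$. The rotated Petz map of
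$\Sigma$ is $\mathcal R_t^{\otimes(n+1)}$, so
\begin{equation}
\Omega_0^{[t]}=\Sigma^{1/2}g_0'\Sigma^{1/2},\qquad
g_0'\equiv T_t^{\otimes(n+1)}(g_0).
\end{equation}
Choosing $b$ uniformly, recording it, and swapping copies $0$ and $b$ takes
$(\Omega_0,\Omega_0^{[t]})$ to $(\Omega,\Omega^{[t]})$. It thus suffices to study $b=0$.

On copies $1,\dots,n$, define
\begin{equation}
E\equiv\frac1n\sum_{b=1}^nf_b,\quad E'\equiv\frac1n\sum_{b=1}^nf'_b,\quad
X\equiv E^{-1},\quad X'\equiv(E')^{-1}.
\end{equation}
All four have spectrum in $[\kappa^{-1},\kappa]$. We claim that
\begin{equation}\label{eq:meanfield}
g_0=f\otimes X+o(1),\qquad g_0'=f'\otimes X'+o(1)
\end{equation}
in operator norm, uniformly in $t$. The first estimate follows from
$\Vert\bar f-I\otimes E\Vert\le\kappa/n$, since the inverse square root is Lipschitz in
operator norm on operators bounded below by $\kappa^{-1}I$. For the second, write
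$\Phi\equiv T_t^{\otimes n}=W^\dagger(\,\cdot\otimes I)W$ with $W$ an isometry. Then
$\Phi(E)=E'$, and the terms involving two distinct copies cancel in
$\Phi(E^2)-(E')^2$. Hence
\begin{equation}
\Vert(E\otimes I)W-WE'\Vert^2=\Vert\Phi(E^2)-(E')^2\Vert\le\kappa^2/n .
\end{equation}
It follows that
\begin{equation}
\Vert\Phi(X)-X'\Vert
=\big\Vert W^\dagger(X\otimes I)\big[WE'-(E\otimes I)W\big]X'\big\Vert
\le\kappa^3/\sqrt n .
\end{equation}
Since unital completely positive maps are contractions, this proves
\eqref{eq:meanfield}.

Write $\langle\,\cdot\,\rangle\equiv\Tr\{\sigma^{\otimes n}(\cdot)\}$. Independence of
the copies gives $\langle(E-I)^2\rangle\le\kappa^2/n$, and likewise for $E'$. Therefore
\begin{equation}\label{eq:variance}
\langle(X-I)^2\rangle\le\kappa^4/n,\qquad\langle(X'-I)^2\rangle\le\kappa^4/n .
\end{equation}

\emph{Proof of (i).} By \eqref{eq:meanfield} and \eqref{eq:variance},
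\begin{equation}
\Vert\Omega_0-\rho\otimes\sigma^{\otimes n}\Vert_1
\le\langle|X-I|\rangle+o(1)=o(1).
\end{equation}
Both states lie between $\kappa^{-2}\Sigma$ and $\kappa^2\Sigma$. For any two states
$\tau,\tau'$ in this interval, operator monotonicity of the logarithm gives
\begin{equation}
D(\tau\Vert\Sigma)-D(\tau'\Vert\Sigma)
=D(\tau\Vert\tau')+\Tr\{(\tau-\tau')(\log\tau'-\log\Sigma)\}
\ge-2\Vert\tau-\tau'\Vert_1\log\kappa .
\end{equation}
The same bound holds with $\tau$ and $\tau'$ exchanged, and for the marginals on $C$.
By \eqref{eq:cq},
\begin{equation}
I(A;B|C)_\Omega=\Delta(\Omega_0,\Sigma)
=\Delta(\rho\otimes\sigma^{\otimes n},\Sigma)+o(1)=\Delta(\rho,\sigma)+o(1).
\end{equation}

\emph{Proof of (ii).} The hypothesis gives $f\approx_cf'$, hence $E\approx_cE'$ and
$X\approx_cX'$. So $f\otimes X\approx_{2c}f'\otimes X'$. Both sides are at least
$\kappa^{-2}I$, and \eqref{eq:meanfield} gives $g_0\approx_{3c}g_0'$ for large $n$.

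\emph{Proof of (iii).} We extract a large common part of $X$ and $X'$ in such a way
that the two remainders are comparable. Let $\delta\equiv\eps/2$ and
\begin{equation}
Z\equiv\Big((1+\delta)I+\frac{\kappa^2}{\delta}\big[(X-I)^2+(X'-I)^2\big]\Big)^{-1}.
\end{equation}
Then $\frac{\delta}{1+\delta}I\le I-Z\le Z^{-1}-I$. By \eqref{eq:variance},
$\langle Z\rangle\ge1-\eps$ for large $n$, uniformly in $t$.

With $U\equiv|X-I|$, we have
$Z^{-1}\ge(1+\delta)I+\kappa^2U^2/\delta\ge I+2\kappa U$, and so
\begin{equation}
I-Z\ge U\big(U+\tfrac1{2\kappa}I\big)^{-1}.
\end{equation}
For $x\in[\kappa^{-1},\kappa]$ and $u=|x-1|$, one checks directly that
\begin{equation}
-\Big(1-\frac1{2\kappa}\Big)\frac{u}{u+\frac1{2\kappa}}
\;\le\;x-1\;\le\;\kappa\,\frac{u}{u+\frac1{2\kappa}} .
\end{equation}
Applying this to $X$, using the preceding bound, and adding $I-Z$, we obtain
\begin{equation}
\tfrac1{2\kappa}(I-Z)\le X-Z\le2\kappa(I-Z).
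\end{equation}
The same holds for $X'$. Since $I-Z\ge\frac{\delta}{1+\delta}I$, the errors in
\eqref{eq:meanfield} can be absorbed. For large $n$ and all $t$, both
$g_0-f\otimes Z$ and $g_0'-f'\otimes Z$ thus lie between
$\frac1{3\kappa^2}I\otimes(I-Z)$ and $3\kappa^2I\otimes(I-Z)$. With $K\equiv9\kappa^4$,
\begin{equation}
g_0-f\otimes Z\ \approx_{\log K}\ g_0'-f'\otimes Z .
\end{equation}
Because $f\approx_{\log K}f'$, this relation persists when $Z$ is replaced by the
smaller multiple $(1-\eps)Z/\langle Z\rangle$. Conjugating by $\Sigma^{1/2}$ now gives
states $\zeta,\tau,\tau'$ with
\begin{equation}
\Omega_0=(1-\eps)\rho\otimes\zeta+\eps\tau,\qquad
\Omega_0^{[t]}=(1-\eps)\rho^{[t]}\otimes\zeta+\eps\tau',\qquad
\tau\approx_{\log K}\tau' .
\end{equation}
Take $p\equiv(K,1)/(K+1)$ and $q\equiv(1,K)/(K+1)$, which do not depend on $\eps$, $n$,
or $t$. By \eqref{eq:coin}, $(p,q)\to(\tau,\tau')$. Appending $\zeta$ on the first
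summand and applying this preparation on the second proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cmi}]
Sufficiency again follows from \eqref{eq:known}. Assume \eqref{eq:cmi-converse}.

(a) Given $\omega\ne\nu$ and $\delta>0$, take $\rho,\sigma$ from
Proposition~\ref{prop:simulation} and apply Lemma~\ref{lem:lift}. For each $\eps$, all
large $n$, and all $t$,
\begin{equation}\label{eq:composed}
\big((1-\eps)\omega\oplus\eps p,\ (1-\eps)\nu\oplus\eps q\big)\to(\Omega,\Omega^{[t]}).
\end{equation}
Using data processing and letting $n\to\infty$, we find
\begin{equation}
\Dtwo(\omega\Vert\nu)-\delta\le
\DD\big((1-\eps)\omega\oplus\eps p\,\big\Vert\,(1-\eps)\nu\oplus\eps q\big).
\end{equation}
Now let $\eps\to0$, and then $\delta\to0$.

(b) By Theorem~\ref{thm:main}(b), it is enough to show that $\DD$ is a converse. Given
$\rho,\sigma$, the state $\tau\equiv(\sigma-x\rho)/(1-x)$ is positive definite for small
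$x>0$. Apply \eqref{eq:cmi-converse} to the ensemble with weights $x,1-x$ and states
$\rho,\tau$, whose average is $\sigma$. By \eqref{eq:cq}, the inequality
$\Delta(\tau,\sigma)\ge0$, and the direct-sum rule,
\begin{equation}
x\,\Delta(\rho,\sigma)\le x\sup_t\DD(\rho\Vert\rho^{[t]})
+\sup_t\Dtwo(\tau\Vert\tau^{[t]}).
\end{equation}
Here $\tau^{[t]}=(\sigma-x\rho^{[t]})/(1-x)$, so that
$\Dtwo(\tau\Vert\tau^{[t]})\le\Tr\{(\tau-\tau^{[t]})^2(\tau^{[t]})^{-1}\}=O(x^2)$
uniformly in $t$. Divide by $x$ and let $x\to0$.
\end{proof}

\section{Consequences and applications}\label{sec:apps}

\subsection{Finite R\'enyi orders}

The sandwiched and geometric R\'enyi relative entropies are
\begin{align}
\widetilde D_\alpha(\omega\Vert\nu)&\equiv\frac1{\alpha-1}\log
\Tr\big\{(\omega^{1/2}\nu^{(1-\alpha)/\alpha}\omega^{1/2})^\alpha\big\},
&&\alpha\in(1,\infty),\\
\widehat D_\alpha(\omega\Vert\nu)&\equiv\frac1{\alpha-1}\log
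\Tr\big\{\nu(\nu^{-1/2}\omega\nu^{-1/2})^\alpha\big\},&&\alpha\in(1,2].
\end{align}
In these ranges both obey data processing, and the traces are convex in $\nu$. The first
family increases from $D$ to $D_{\max}$. The second is the largest extension of the
classical R\'enyi divergence that obeys data processing, and
$\widehat D_2=\Dtwo$ \cite{Mat13,Tom16}. Both ignore rare events, because the traces are
additive over direct sums and jointly homogeneous of degree one.

\begin{corollary}\label{cor:finite}
For every $\gamma\in(0,1/2)$ there is a positive definite state $\Omega_{ABC}$, with
classical $B$, such that
\begin{equation}
I(A;B|C)_\Omega\ge\frac1\gamma,\qquad
\sup_t\widetilde D_{1/\gamma}(\Omega\Vert\Omega^{[t]})\le\gamma,\qquad
\sup_t\widehat D_{2-\gamma}(\Omega\Vert\Omega^{[t]})\le\gamma .
\end{equation}
\end{corollary}

\begin{proof}
Let $R\equiv e^{2+1/\gamma}$, and consider $\omega=(x,1-x)$ and
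$\nu=(x^2/R,1-x^2/R)$. Then $\Dtwo(\omega\Vert\nu)\ge\log R$. The trace defining
$\widehat D_{2-\gamma}$ is at most $R^{1-\gamma}x^\gamma+1$, so we can fix $x$ with
$\widehat D_{2-\gamma}(\omega\Vert\nu)<\gamma$.

Pass to the qubit states of Lemma~\ref{lem:limits}(b). They inherit this bound, as well
as the inequality $\omega_\eta\le(R/x)\nu_\eta$. For small $\eta$, they satisfy
$\Dtwo\ge D^+>1+1/\gamma$. Let $\ell_1\to1$ and $\ell_2\to0$ be the eigenvalues of
$\nu_\eta$. Bounding the Schatten norm of order $1/\gamma$ by the trace gives
\begin{equation}
(1-\gamma)\widetilde D_{1/\gamma}(\omega_\eta\Vert\nu_\eta)
\le\log\Tr\{\omega_\eta\nu_\eta^{\gamma-1}\}
\le\log\big(\ell_1^{\gamma-1}+(R/x)\,\ell_2^{\gamma}\big)\longrightarrow0 .
\end{equation}
Fix $\eta$ so that also $\widetilde D_{1/\gamma}(\omega_\eta\Vert\nu_\eta)<\gamma$.
Apply Proposition~\ref{prop:simulation} to this pair with $\delta=1$, followed by
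Lemma~\ref{lem:lift}. Choosing $\eps$ small in \eqref{eq:composed}, and then $n$ large,
gives the three bounds.
\end{proof}

\begin{remark}
By convexity, the same error bounds hold for every mixture of the states
$\Omega^{[t]}$, including the output of the universal recovery map of \cite{JRSWW18}.
They also hold for the Umegaki and Belavkin--Staszewski relative entropies, which are at
most $\widehat D_{2-\gamma}$. Within the sandwiched family, the order $\alpha=\infty$ in
\eqref{eq:wilde} is therefore the only one that works.
\end{remark}

\subsection{Fixed and averaged rotations}

Wilde asked whether the inequalities in \eqref{eq:wilde} remain true at $t=0$
\cite[Section~6]{Wil15}. For the lower bound and general channels, a counterexample
appears in \cite{Bha23}. The upper bound fails even when the reconstruction is correct
up to a factor close to one in the operator order.

\begin{corollary}\label{cor:fixed}
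Let $\eps\in(0,1)$ and $R>0$.
\begin{enumerate}
\item[(a)] For every probability measure $\mu$ on $\mathbb R$, there are $\rho,\sigma$
as in Definition~\ref{def:setting}, in dimensions depending only on $\eps$, with
$\Delta(\rho,\sigma)>R$ and $\rho\approx_\eps\int\rho^{[t]}\,d\mu(t)$.
\item[(b)] For every $t\in\mathbb R$, there is a positive definite state $\Omega_{ABC}$
with $I(A;B|C)_\Omega>R$ and $\Omega\approx_\eps\Omega^{[t]}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $c\in(0,1)$, apply Lemma~\ref{lem:lattice} to
\begin{equation}\label{eq:qubit-example}
s=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad
\nu=\frac12\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad
\omega=\int s^{it}\nu s^{-it}\,d\mu(t).
\end{equation}
By \eqref{eq:form1} and \eqref{eq:form2},
$\rho\approx_\eps\int\rho^{[t]}\,d\mu(t)$. Let $y$ be the smaller eigenvalue of
$s^{-1/2}\nu s^{-1/2}\le I$, with unit eigenvector $v$. As $c\to1$, we have $y\to0$ and,
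up to a phase, $v\to(1,-2)/\sqrt5$. Both diagonal entries of $\omega$ equal $1/2$, so
$\langle v|\omega|v\rangle\ge\frac12(|v_1|-|v_2|)^2\to1/10$. Thus
\begin{equation}
\mathcal L_s(\omega\Vert\nu)\ge-2\log2+\langle v|\omega|v\rangle\log(1/y)
\longrightarrow\infty,
\end{equation}
and (a) follows from \eqref{eq:form3}. For (b), use (a) with $\eps/3$ and the point mass
at $t$, and apply parts (i) and (ii) of Lemma~\ref{lem:lift}.
\end{proof}

\begin{remark}
The R\'enyi conditional mutual information $\widetilde I_\alpha$ of \cite{BSW15} tends
to $I(A;B|C)_\Omega$ as $\alpha\to1$, and to $D_{\max}(\Omega\Vert\Omega^{[0]})$ as
$\alpha\to\infty$. Its monotonicity in $\alpha$ is also raised in
\cite[Section~6]{Wil15}. Corollary~\ref{cor:fixed}(b) shows that, on $(1,\infty)$, it
can fall from an arbitrarily large value to an arbitrarily small one.
\end{remark}

\subsection{General channels}

The lower bound in \eqref{eq:wilde} holds for every channel, whereas the upper bound was
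proved only for a unitary followed by a partial trace. It does not extend even to
classical channels.

\begin{corollary}
For all $\eps\in(0,1)$ and $R>0$, there are a classical channel $\mathcal N$ and strictly
positive distributions $\rho,\sigma$ whose relative entropy decreases by more than $R$
under $\mathcal N$, while every rotated Petz map of $(\sigma,\mathcal N)$ takes
$\mathcal N(\rho)$ to a state $\rho'\approx_\eps\rho$.
\end{corollary}

\begin{proof}
In \eqref{eq:qubit-example}, take $\mu$ uniform on $\{0,\pi/\log4\}$, so that
$\omega=I/2$. The states $\rho,\sigma$ of Lemma~\ref{lem:lattice} are then diagonal in
the basis consisting of the idle vectors and the images under the $V_m$ of the
eigenvectors of $s$. Let $\mathcal P$ dephase in this basis, and put
$\mathcal N\equiv\Tr_A\circ\,\mathcal P$. Every output of $\mathcal N$ is diagonal, so
$\mathcal N$ is classical. It takes $\rho,\sigma$ to $\rho_C,\sigma_C$, so the loss is
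$\Delta(\rho,\sigma)$, which exceeds $R$ for $c$ near one. The reconstruction is
\begin{equation}
\sigma^{1/2+it}\,\mathcal P(\Gamma)\,\sigma^{1/2-it}=\mathcal P(\rho^{[t]})
=(1-\eps)\,\xi\otimes\tfrac I2\ \oplus\ \eps q\ \approx_\eps\ \rho . \qedhere
\end{equation}
\end{proof}

\section{Discussion}\label{sec:discussion}

The upper bound of \cite{Wil15} has been improved twice, first to $\Dtwo$
\cite{DW16,SBT17} and then to $D^+$ \cite{RAW26}. Theorem~\ref{thm:main} shows that each
choice is the best possible in its class, on every pair of positive definite states.
Lemma~\ref{lem:limits}(b) explains how the two are related: $\Dtwo$ is the least
divergence above $D^+$ that obeys data processing.

Three questions remain. First, we do not know whether the additional assumptions in
Theorem~\ref{thm:cmi} can be removed. The one on rare events enters only through the
remainder in Lemma~\ref{lem:lift}(iii). Second, Corollary~\ref{cor:fixed} treats general
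averages over $t$ only for relative entropy differences. For conditional mutual
information and an averaged map, we have ruled out every finite sandwiched order, but
not $D_{\max}$ itself. Third, continuity of conditional entropy forces the dimension of
$A$ in Corollary~\ref{cor:finite} to grow (see \cite[Section~1.3]{SR18}), and we have
not determined the least possible growth.

\appendix

\section{Proof of the upper bound}\label{app:upper}

We use exterior powers in both appendices. If $\psi_k$ is the wedge product of an
orthonormal basis of the range of $P_k$ and $W$ is positive definite, then
\begin{equation}\label{eq:wedge}
\langle\psi_k|{\wedge^k}W|\psi_k\rangle=\det\big(P_kWP_k|_{\operatorname{ran}P_k}\big),
\qquad
\langle\psi_k|\log({\wedge^k}W)|\psi_k\rangle=\Tr\{P_k\log W\}.
\end{equation}

To prove \eqref{eq:known}, take $\lambda_k$ and $P_k$ from the state $\rho$. Following
the interpolation method of \cite{Wil15}, set
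\begin{equation}
G(z)\equiv\big(I_A\otimes\rho_C^{-z/2}\sigma_C^{z/2}\big)\sigma^{-z/2},\qquad
g(z)\equiv\big({\wedge^k}G(z)\big)\psi_k .
\end{equation}
The operator $G(it)$ is unitary, and $G(1+it)^\dagger G(1+it)=(\rho^{[t/2]})^{-1}$. Thus
$\Vert g(it)\Vert=1$ and $\Vert g(1+it)\Vert^2=M_k(t/2)$, where $M_k(t)$ is the minor in
\eqref{eq:Dplus} for the pair $(\rho,\rho^{[t]})$. Also,
\begin{equation}
G(\theta)^\dagger G(\theta)=I+\theta H+O(\theta^2),\qquad
H\equiv I_A\otimes(\log\sigma_C-\log\rho_C)-\log\sigma,
\end{equation}
so $\log\Vert g(\theta)\Vert^2=\theta\Tr\{P_kH\}+O(\theta^2)$. On the strip,
$\Vert g\Vert$ is bounded above and away from zero. Apply Theorem~\ref{thm:hirschman},
divide by $\theta$, and let $\theta\to0$. Dominated convergence and a change of variable
give
\begin{equation}
\Tr\{P_kH\}\le\int_{\mathbb R}\beta(t)\log M_k(t)\,dt .
\end{equation}
Since $\rho=\sum_k(\lambda_k-\lambda_{k+1})P_k$ and
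$\Delta=\Tr\{\rho\log\rho\}+\Tr\{\rho H\}$, the first inequality in \eqref{eq:known}
follows.

For the second, put $M_0=1$. The Schur complement formula gives
$M_k/M_{k-1}\le(\nu^{-1})_{kk}$ in the eigenbasis of $\omega$. By summation by parts and
concavity of the logarithm,
\begin{equation}
D^+(\omega\Vert\nu)=\sum_k\lambda_k\log\frac{\lambda_kM_k}{M_{k-1}}
\le\log\sum_k\lambda_k^2(\nu^{-1})_{kk}=\Dtwo(\omega\Vert\nu).
\end{equation}

\section{Proof of the two limits}\label{app:limits}

\begin{proof}[Proof of Lemma~\ref{lem:limits}(a)]
In the ordered eigenbasis of $\omega$, let
$s=s_L\equiv\operatorname{diag}(L^{-1},\dots,L^{-d})$ with $L>1$, and let
$W\equiv s^{1/2}\nu^{-1}s^{1/2}$. Then
\begin{equation}
\mathcal L_s(\omega\Vert\nu)=\Tr\{\omega\log\omega\}
+\sum_k(\lambda_k-\lambda_{k+1})\Tr\{P_k(\log W-\log s)\}.
\end{equation}
Fix $k$, and let $S$ be ${\wedge^k}s$ divided by its largest eigenvalue. Then
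$S\psi_k=\psi_k$, and all other eigenvalues of $S$ are at most $1/L$. By
\eqref{eq:wedge},
\begin{equation}
\Tr\{P_k(\log W-\log s)\}=\langle\psi_k|\log X_L|\psi_k\rangle,\qquad
X_L\equiv S^{1/2}({\wedge^k}\nu^{-1})S^{1/2}.
\end{equation}
As $L\to\infty$, we have $X_L\to M_k|\psi_k\rangle\langle\psi_k|$. The spectral
distribution of $X_L$ in the vector $\psi_k$ therefore converges weakly to the point
mass at $M_k$. Moreover,
\begin{equation}
\langle\psi_k|(\log X_L)^2|\psi_k\rangle
\le\langle\psi_k|(X_L+X_L^{-1})|\psi_k\rangle
=M_k+\langle\psi_k|{\wedge^k}\nu|\psi_k\rangle,
\end{equation}
which does not depend on $L$. The logarithm is thus uniformly integrable, and
$\langle\psi_k|\log X_L|\psi_k\rangle\to\log M_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limits}(b)]
Let $Q\equiv\Tr\{\omega^2\nu^{-1}\}=1+\Tr\{(\omega-\nu)^2\nu^{-1}\}>1$, and let
$J\equiv\omega\nu^{-1}-QI$. Then
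\begin{equation}
\Tr\{J\omega\}=0,\qquad\Tr\{J\nu\}=1-Q,\qquad\Tr\{J\nu J^\dagger\}=Q(Q-1),
\end{equation}
and $c\equiv\Tr\{J\omega J^\dagger\}>0$. For small $\eta$, put $K_1\equiv\eta J$ and
$K_0\equiv(I-\eta^2J^\dagger J)^{1/2}$. The map
$X\mapsto\sum_{i,j}\Tr\{K_iXK_j^\dagger\}|i\rangle\langle j|$ is a channel, and it takes
$\omega,\nu$ to
\begin{equation}
\omega_\eta=\begin{pmatrix}1-c\eta^2&O(\eta^3)\\O(\eta^3)&c\eta^2\end{pmatrix},\qquad
\nu_\eta=\begin{pmatrix}1-Q(Q-1)\eta^2&(1-Q)\eta+O(\eta^3)\\
(1-Q)\eta+O(\eta^3)&Q(Q-1)\eta^2\end{pmatrix}.
\end{equation}
Their determinants are $c\eta^2+O(\eta^4)$ and $(Q-1)\eta^2+O(\eta^4)$, so both states
are positive definite. Furthermore,
$\langle0|\nu_\eta^{-1}|0\rangle=Q+O(\eta^2)$ and
$\Vert\nu_\eta^{-1}\Vert=O(\eta^{-2})$. The leading eigenvector of $\omega_\eta$ is
$|0\rangle+O(\eta^3)$, which gives $M_1=Q+O(\eta)$. Finally, $\lambda_2=O(\eta^2)$ and
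$\log M_2=-\log\det\nu_\eta=O(\log(1/\eta))$. Substituting into \eqref{eq:Dplus} gives
$D^+(\omega_\eta\Vert\nu_\eta)\to\log Q$.
\end{proof}

\end{document}
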